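# Convergence of the Iterates of Descent Methods with Growing Gradient Memory for Analytic Cost Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Absil, Mahony and Andrews [AMA05] proved that a sequence satisfying their strong descent conditions for an analytic cost either converges or escapes to infinity. We show that the gradient in these conditions may be replaced by an average of past gradients. The memory of the average may grow without bound, provided it grows slowly enough relative to the accumulated step sizes. For a bounded sequence whose step lengths are comparable to the norm of the average, the admissible memory after $k$ steps is $o(k)$ for recursive averaging, and $o(\sqrt k)$ for arbitrary weights that sum to one and have bounded absolute sum. These rates do not depend on the Łojasiewicz exponent, and neither $o$ can be replaced by $O$, even for a convex quadratic cost. Without averaging, the result reduces to the theorem of [AMA05]. We apply it to bounded iterates of line-search methods with growing memory and of conjugate gradient methods with a restart rule.

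**Key words.** descent methods, real analytic functions, o-minimal structures, gradient averaging, single limit-point convergence, Lipschitz selection, conjugate gradients

## 1 Introduction

Classical convergence theory for descent methods shows that gradients become small, which does not prevent the iterates from wandering along a continuum of critical points. Łojasiewicz [Loj84] excluded this behaviour for analytic gradient flows. The discrete counterpart is due to Absil, Mahony and Andrews [AMA05, Theorem 3.2]. Suppose that $\phi$ is analytic, that

$$\phi(x_k)-\phi(x_{k+1})\ge\sigma\|\nabla\phi(x_k)\|\,\|x_{k+1}-x_k\| \tag{1}$$

for some $\sigma>0$, and that the iterate moves only when the cost changes. Then either $\|x_k\|\to\infty$ or $\{x_k\}$ converges. In practice (1) is obtained from an angle condition between the step and the current gradient. Momentum and conjugate gradient methods build their steps from many earlier gradients, and come with no such guarantee.

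The theory has since been extended to definable and nonsmooth costs [Kur98, BDLS07, ABS13], and to methods with memory. The abstract theorem of Ochs [Och19] bounds the gradient by finitely many steps. Josz, Lai and Li [JLL23] treat constant momentum, and Liu, Mordukhovich and Shen [LMS26] treat nonmonotone descent over a fixed window. In these results the memory is bounded.

Growing memory has been studied for specific dynamics that move exactly along the average [CEG09, GPS18], where it corresponds to vanishing damping. Haraux and Jendoubi [HJ13] prove convergence for such a system under a Łojasiewicz inequality, when all critical points are global minima and the damping decays sufficiently slowly. Those inertial trajectories need not decrease the cost, and they are not our subject.

We ask how much averaging the inequality (1) itself tolerates, with no assumption on the direction of the steps. We replace $\nabla\phi(x_k)$ by an average $m_k$ of past gradients and measure time by the sum $\tau_k$ of the step sizes $\|x_{j+1}-x_j\|/\|m_j\|$ taken in a large ball. Theorem 3.2 shows that the alternative of [AMA05] persists in two cases:

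- the average is recursive and spans a time $o(\tau_k)$;
- the average has arbitrary, possibly negative, weights with sum one and bounded absolute sum, and spans a time $o(\sqrt{\tau_k})$.

The theorem covers all analytic costs. It also covers $C^1$ costs that are locally definable in an o-minimal structure, with a locally Lipschitz gradient in the second case. Both rates are optimal (Proposition 3.4). The second is optimal already for the arithmetic mean over a sliding window, so the shape of the weights matters.

The difficulty is that gradients can cancel, so $m_k$ obeys no Łojasiewicz inequality. We pair $m_k$ instead with a Lipschitz vector field for which $\phi$ satisfies an approximate Euler identity. Three earlier ideas enter here:

- The pairing with the radial field $x-z$ is used in [CEG09], where an Euler-type inequality is a hypothesis on the cost.
- Testing an inequality along a worst-case definable curve is Kurdyka's method [Kur98]. Lewis and Pirani [LP26] likewise test nearby gradients against the tangent of one curve.
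- The passage from finitely many points to a vector field is the theorem of Fefferman and Shvartsman [FS18].

Section 2 constructs the field and treats continuous time. Section 3 contains the main result and its sharpness. Section 4 gives applications, and Section 5 concludes.

## 2 Convergence of Descent Curves with Averaged Gradients

We call $\phi:\mathbb R^n\to\mathbb R$ *tame* if its restriction to each closed ball is definable in an o-minimal expansion of the real field. Analytic functions are tame. We use two standard facts [DM96]. A definable family of nonempty sets has a definable selection. A definable function of $t>0$ is $C^1$ and monotone near $0$, and so has a limit in $[-\infty,\infty]$ there. We also need the following result.

**Theorem 2.1 ([FS18, Theorem 1.1])** *Let $F$ assign a nonempty compact convex subset of $\mathbb R^n$ to each point of a metric space. If the restriction of $F$ to every set of at most $2^n$ points has a $\lambda$-Lipschitz selection, then $F$ has a $c_n\lambda$-Lipschitz selection, where $c_n$ depends only on $n$.*

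Throughout, $L:=2c_n$ and $t_j:=2^{-j}$.

**Lemma 2.2 (approximate Euler identity)** *Let $\phi$ be tame and $C^1$, let $B$ be a closed ball, and let $c\in\mathbb R$ and $\delta>0$. For all small $t>0$ there are a number $R(t)\ge\sqrt t$ and an $L$-Lipschitz field $V_t:\mathbb R^n\to\mathbb R^n$ with $\|V_t\|\le R(t)$ such that*

$$\bigl|\langle V_t(x),\nabla\phi(x)\rangle-(\phi(x)-c)\bigr|\le\delta t\qquad\text{whenever } x\in B,\ 0\le\phi(x)-c\le2t. \tag{2}$$

*Moreover, the numbers $R_j:=R(t_j)$, defined for large $j$, are summable.*

*Proof.* We begin with two estimates for a bounded definable function $f$ as $t\downarrow0$. Since $f$ is monotone, $f'$ is integrable, so the limit of $tf'(t)$ is $0$. Applying this to $f/t$ gives

$$tf'=f+o(t)\qquad\text{if } f/t \text{ is bounded.} \tag{3}$$

In all cases,

$$t|f'|\le|f|+o(t). \tag{4}$$

To prove (4) we may assume, by (3), that $f/t\to+\infty$. Then $f/t$ is decreasing in $t$, so $tf'\le f$. If $f(0+)=0$ then $f'\ge0$, and if $f(0+)>0$ then $tf'\to0$. Either way (4) follows. Taking coordinates, (4) also holds for bounded definable curves, with norms in place of absolute values.

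Assume $c=0$ and let $S_t:=\{x\in B:0\le\phi(x)\le2t\}$. If some $S_t$ is empty, take $V_t=0$ and $R(t)=\sqrt t$. Otherwise put $N:=2^n$. Call $(v_1,\dots,v_N)$ *admissible* for $y\in S_t^N$ if

$$|\langle v_i,\nabla\phi(y_i)\rangle-\phi(y_i)|\le\delta t,\qquad \|v_i-v_l\|\le2\|y_i-y_l\|\qquad\text{for all } i,l.$$

Let $r(t,y)$ be the smaller of $1$ and the infimum of $\max_i\|v_i\|$ over admissible tuples, and let $r(t):=\sup_y r(t,y)$. These functions are definable. Choose a definable curve $y(t)\in S_t^N$ with $r(t,y(t))\ge r(t)/2$, and put $\lambda(t):=\max_i\|y_i'(t)\|$. Near $0$, $\lambda$ is monotone, and it is integrable because the coordinates of the $y_i$ are bounded and monotone. Hence $t\lambda(t)\to0$ and $\sum_jt_j\lambda(t_j)<\infty$.

Call $i$ and $l$ equivalent if $\|y_i-y_l\|=o(t)$. For inequivalent indices, $\|y_i-y_l\|/t$ is bounded away from zero. Fix one representative of each class, write $\bar\imath$ for that of $i$, and set

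$$v_i(t):=t\,y_{\bar\imath}'(t).$$

Equivalent indices receive the same vector. For inequivalent ones, (4) gives, for small $t$,

$$\|v_i-v_l\|\le\|y_{\bar\imath}-y_{\bar l}\|+o(t)\le\|y_i-y_l\|+o(t)\le2\|y_i-y_l\|.$$

By (4) again, $v_i-ty_i'=o(t)$. Since $\nabla\phi$ is bounded on $B$, the chain rule and (3) give

$$\langle v_i,\nabla\phi(y_i)\rangle=t(\phi\circ y_i)'+o(t)=\phi(y_i)+o(t).$$

So $(v_i)$ is admissible for small $t$, and $r(t)\le2t\lambda(t)<1$.

Put $R(t):=2t\lambda(t)+\sqrt t$. Then every $y\in S_t^N$ has an admissible tuple of vectors of norm at most $R(t)$. Theorem 2.1 therefore applies on $S_t$ to

$$F(x):=\{v:\ \|v\|\le R(t),\ |\langle v,\nabla\phi(x)\rangle-\phi(x)|\le\delta t\}$$

and yields an $L$-Lipschitz selection. Extend it to $\mathbb R^n$ by Kirszbraun's theorem and compose with the projection onto the ball of radius $R(t)$. □

Our convergence proofs bound the time $T_j$ at which the cost comes within $t_j/2$ of its limit, and then use the following observation.

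**Lemma 2.3** *Let $T_j\ge0$ satisfy, for some $C>0$ and all large $j$,*

$$T_j\le\tfrac32\bigl(T_{j-1}+CR_j^2/t_j\bigr). \tag{5}$$

*Then $\sum_j\sqrt{t_jT_j}<\infty$.*

*Proof.* The numbers $a_j:=\sqrt{t_jT_j}$ satisfy $a_j\le\sqrt{3/4}\,a_{j-1}+\sqrt{3C/2}\,R_j$, and $\sum R_j<\infty$. □

The mechanism is easiest to see in continuous time. For given $t$, write $H(u):=\max(-t/8,\min(u,t/8))$.

**Theorem 2.4** *Let $\phi$ be tame and $C^1$. Let $x(\tau)$ and $m(\tau)$, $\tau\ge1$, be $C^1$ curves, with $x$ bounded, such that*

$$\ell(\tau)\,\dot m=\nabla\phi(x)-m,\qquad \frac{d}{d\tau}\phi(x)\le-\sigma\bigl(\|m\|^2+\|\dot x\|^2\bigr),$$

*where $\sigma>0$ and $\ell$ is positive and continuous with $\ell(\tau)=o(\tau)$. Then $x$ has finite length and converges.*

*Proof.* Assume $\phi(x(\tau))\downarrow0$. If the value $0$ is attained, the curve stops. Otherwise let $T_j$ be the first time at which $\phi(x)\le t_j/2$, so that $T_j\to\infty$. Apply Lemma 2.2 with $\delta=1/4$ to a ball containing the curve. Fix a large $j$ and put $t:=t_j$ and $u:=\langle V_t(x),m\rangle$.

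On $[T_{j-1},T_j]$ we have $\langle V_t(x),\nabla\phi(x)\rangle\ge t/4$. Hence, almost everywhere,

$$\dot u\ge(t/4-u)/\ell-L\|m\|\|\dot x\|.$$

Integrating the derivative of $H(u)$ over this interval gives $\int_{\{|u|<t/8\}}d\tau/\ell\le2+8L/\sigma$. Since $\ell(\tau)=o(\tau)$, the time spent with $|u|<t/8$ is at most $T_j/3$ for large $j$.

During the remaining time $\|m\|\ge t/(8R_j)$, so that time is at most $64R_j^2/(\sigma t)$. This proves (5). By the Cauchy–Schwarz inequality, the length of $x$ on $[T_{j-1},T_j]$ is at most $\sqrt{t_jT_j/\sigma}$, and Lemma 2.3 applies. □

## 3 Convergence of averaged descent iterations

For sequences we must also allow for stagnation, for long steps, and for excursions out of any given ball.

### 3.1 Main result

Write $s_k:=x_{k+1}-x_k$ and $g_k:=\nabla\phi(x_k)$. A *recursive average* is given by

$$m_0=g_0,\qquad m_k=(1-\gamma_k)m_{k-1}+\gamma_kg_k,\qquad 0<\gamma_k\le1. \tag{R}$$

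A *windowed average* is given by

$$m_k=\sum_{i=p_k}^kw_{ki}\,g_i,\qquad\sum_iw_{ki}=1,\qquad\sum_i|w_{ki}|\le\bar w, \tag{W}$$

where $0\le p_k\le k$ and $\bar w$ is a constant. The parameters $\gamma_k$, $p_k$ and $w_{ki}$ may depend on the iterates in any way.

**Definition 3.1 (averaged descent conditions)** *The sequence $\{x_k\}$ satisfies the* averaged descent conditions *with respect to $\{m_k\}$ if, for some $\sigma>0$ and all $k$,*

$$\phi(x_k)-\phi(x_{k+1})\ge\sigma\|m_k\|\|s_k\|, \tag{6}$$

$$\phi(x_{k+1})=\phi(x_k)\ \Rightarrow\ s_k=0. \tag{7}$$

The *step size* is $h_k:=\|s_k\|/\|m_k\|\in[0,\infty]$, with $0/0:=0$. The *span* $\ell_k$ measures how far back the average reaches. We set $\ell_k:=0$ if $m_k=g_k$, and otherwise

$$\ell_k:=h_k/\gamma_k\ \text{ in case (R)},\qquad \ell_k:=h_{p_k}+\dots+h_k\ \text{ in case (W)}.$$

The *clock* of a closed ball $B$ is

$$\tau_k:=1+\sum\{h_i:\ i<k,\ x_i\in B,\ h_i<\infty\}.$$

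**Theorem 3.2 (main result)** *Let $\phi:\mathbb R^n\to\mathbb R$ be analytic or, more generally, tame and $C^1$. Let $\{x_k\}$ satisfy the averaged descent conditions, and let $B$ be a closed ball. Assume one of the following, where $k\to\infty$ through the indices with $x_k\in B$:*

*(i) the average is recursive and $\ell_k=o(\tau_k)$;*

*(ii) the average is windowed, $\nabla\phi$ is locally Lipschitz, and $\ell_k=o(\sqrt{\tau_k})$.*

*Then $\sum_{x_k\in B}\|s_k\|<\infty$. If the assumption holds for arbitrarily large balls centred at the origin, then either $\|x_k\|\to\infty$, or $\sum_k\|s_k\|<\infty$ and $\{x_k\}$ converges to a single point.*

If $m_k=g_k$ for all $k$, every span is zero and (i) holds for every ball. This case is Theorem 3.2 of [AMA05], once the finitely many initial terms exempted there are discarded.

*Proof.* We may assume that $x_k\in B$ infinitely often. Then $\phi(x_k)$ decreases to a finite limit, which we take to be $0$. If it is attained, the sequence is eventually constant by (7). So assume $\phi(x_k)>0$ for all $k$.

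Let $B'$ be the ball $B$ with its radius increased by $1$. Apply Lemma 2.2 to $B'$ with $c=0$ and $\delta:=1/(16\bar w)$, where $\bar w:=1$ in case (i). The sets

$$I_j:=\{k:\ t_j/2<\phi(x_k)\le t_j\}$$

are consecutive, finite, possibly empty intervals of integers that move to infinity with $j$. Let $T_j$ be the value of $\tau_k$ at the first $k$ with $\phi(x_k)\le t_j/2$. The clock thus runs from $T_{j-1}$ to $T_j$ during $I_j$.

Fix a large $j$ and write $t=t_j$, $R=R_j\le1$ and $V=V_t$. By (6) and (2),

$$\sum_{k\in I_j}\|m_k\|\|s_k\|\le t/\sigma, \tag{8}$$

$$\langle V(x_k),g_k\rangle\ge t/4\qquad(k\in I_j,\ x_k\in B'). \tag{9}$$

*Step 1: fast and slow indices.* Call an index $k\in I_j$ with $x_k\in B$ *fast* if $R\|m_k\|\ge t/16$, and *slow* otherwise. By (8),

$$\sum_{\rm fast}\|s_k\|\le\frac{16R}{\sigma},\qquad\sum_{\rm fast}h_k\le\frac{256R^2}{\sigma t}. \tag{10}$$

By (9), a slow index has $m_k\ne g_k$. Hence $h_k\le\ell_k$, which is finite for large $j$. The Cauchy–Schwarz inequality and (8) give

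$$\sum_{\rm slow}\|s_k\|\le\Bigl(\sum_{\rm slow}h_k\Bigr)^{1/2}\Bigl(\sum_{\rm slow}\|m_k\|\|s_k\|\Bigr)^{1/2}\le\sqrt{t_jT_j/\sigma}.$$

By Lemma 2.3, the first assertion follows once we establish (5).

*Step 2: recursive averages.* We claim that, whatever the $\gamma_k$,

$$\sum_{\rm slow}\gamma_k\le C_0:=4+16(L+1)/\sigma. \tag{11}$$

Let $\chi(x):=\max(0,1-\operatorname{dist}(x,B))$ and

$$\Psi(x,m):=\chi(x)\,H\bigl(\langle V(x),m\rangle\bigr),$$

so that $|\Psi|\le t/8$. For $k\in I_j$ we follow $\Psi$ through the update of $m$ and then through that of $x$.

If $x_k\notin B'$, the update of $m$ leaves $\Psi=0$. Otherwise put $u:=\langle V(x_k),m_{k-1}\rangle$ and $u^+:=\langle V(x_k),m_k\rangle$. By (9),

$$u^+\ge(1-\gamma_k)u+\gamma_kt/4\ge\min(u,t/4),$$

so $H(u^+)\ge H(u)$.

If $k$ is slow there is a definite gain. In that case $\chi(x_k)=1$ and $|u^+|<t/16$, so $H(u^+)=u^+$. If $u\le-t/8$, then $H(u^+)-H(u)\ge t/16$. If $u>-t/8$, then $u\ge H(u)$, so

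$$u^+\ge(1-\gamma_k)H(u)+\gamma_kt/4\ge H(u)+\gamma_kt/8.$$

In both cases $\Psi$ increases by at least $\gamma_kt/16$.

For the update of $x$, note that $\chi$ and $H$ are $1$-Lipschitz and that $|H(\langle V,m\rangle)|\le R\|m\|\le\|m\|$. Therefore

$$|\Psi(x_{k+1},m_k)-\Psi(x_k,m_k)|\le(L+1)\|m_k\|\|s_k\|.$$

Summing over $I_j$ and using (8), we get $\frac t{16}\sum_{\rm slow}\gamma_k\le\frac t4+(L+1)\frac t\sigma$, which is (11).

Now let $\varepsilon:=\log(3/2)/C_0$. For large $j$, assumption (i) gives $h_k=\gamma_k\ell_k\le\varepsilon\gamma_k\tau_k$ at every slow index. Such an index multiplies the clock by at most $e^{\varepsilon\gamma_k}$, and by (11) the product of these factors is at most $3/2$. The fast indices add to the clock the amount bounded in (10). This proves (5) with $C=256/\sigma$.

*Step 3: windowed averages.* Let $\Lambda$ be a Lipschitz constant of $\nabla\phi$ on $B'$, and let $\kappa:=1/(16\bar w\max(L,\Lambda,1))$. For $k\in I_j$ with $x_k\in B$, put

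$$D_k:=\phi(x_{p_k})-\phi(x_k),\qquad E_k:=\sum_{i=p_k}^{k-1}\|s_i\|.$$

We claim that $k$ is fast if $D_k\le\delta t$ and $E_k\le\kappa\sqrt t$. Under these bounds, every $i\in[p_k,k]$ satisfies

$$x_i\in B',\qquad 0\le\phi(x_i)-\phi(x_k)\le\delta t,\qquad\|g_i-g_k\|\le\Lambda\kappa\sqrt t.$$

If $\|g_k\|\ge\sqrt t$, then $\|m_k\|\ge(1-\bar w\Lambda\kappa)\sqrt t\ge\sqrt t/2$, and $k$ is fast because $R\ge\sqrt t$. Otherwise $\|g_i\|\le2\sqrt t$ throughout the window, and (2) gives

$$|\langle V(x_k),g_i\rangle-\phi(x_k)|\le2L\kappa t+2\delta t\le t/(4\bar w).$$

Then $R\|m_k\|\ge\langle V(x_k),m_k\rangle\ge\phi(x_k)-t/4\ge t/4$, and the claim is proved.

Put $C_1:=1+1/\delta+1/(\sigma\kappa^2)$ and $\bar\ell:=\sqrt{T_j/(3C_1)}$. For large $j$, assumption (ii) gives $\ell_k\le\bar\ell$ at every slow index. By (6) and the Cauchy–Schwarz inequality, such an index has $E_k^2\le\bar\ell D_k/\sigma$. The claim therefore implies

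$$D_k\ge t/Q\quad\text{for slow }k,\qquad Q:=1/\delta+\bar\ell/(\sigma\kappa^2). \tag{12}$$

If there are slow indices, let $k_1$ be the last one, let $k_2$ be the last one smaller than $p_{k_1}$, and so on, ending with $k_q$. The windows $[p_{k_i},k_i]$ are disjoint and cover all slow indices. All but the earliest lie in $I_j$, so (12) gives $q-1\le Q$. Consequently

$$\sum_{\rm slow}h_k\le(Q+1)\bar\ell\le C_1(1+\bar\ell^{\,2})=C_1+T_j/3.$$

Together with (10) and $R^2\ge t$, this proves (5) with $C=256/\sigma+C_1$.

*Step 4: the alternative.* If $\|x_k\|\not\to\infty$, there is an accumulation point $x^*$. Take a ball $B$ that satisfies the assumption and contains the ball of radius $2$ about $x^*$. Choose $k_0$ such that $\|x_{k_0}-x^*\|<1$ and $\sum_{k\ge k_0,\,x_k\in B}\|s_k\|<1$. By induction, all later iterates lie within distance $2$ of $x^*$, hence in $B$. So the whole sequence has finite length. □

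When the step sizes are of order one, the clock simply counts iterations.

**Corollary 3.3** *Let $\phi$ be analytic. Let $\{x_k\}$ be bounded and satisfy the averaged descent conditions, with $0<\inf h_k\le\sup h_k<\infty$. If $1/\gamma_k=o(k)$ in case (R), or $k-p_k=o(\sqrt k)$ in case (W), then $\{x_k\}$ has finite length and converges.*

*Proof.* For a ball containing the sequence, $\tau_k\ge k\inf h_i$. The span is $O(1/\gamma_k)$ in case (R) and $O(k-p_k+1)$ in case (W). □

### 3.2 Discussion

#### 3.2.1 Neither growth rate can be improved

**Proposition 3.4** *Let $\phi(u,v,z):=(|u|^2+v^2)/2$ on $\mathbb C\times\mathbb R\times\mathbb R=\mathbb R^4$, and let $0<\varepsilon\le1/2$. There is a bounded nonconvergent sequence $\{x_k\}_{k\ge1}$ that satisfies the averaged descent conditions for some $\sigma>0$, with $0<\inf h_k\le\sup h_k<\infty$, for each of the following averages:*

*(a) the recursive average with $\gamma_k=\min(1,1/(\varepsilon k))$;*

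*(b) the arithmetic mean of the last $\lceil\varepsilon\sqrt k\,\rceil$ gradients.*

*Proof.* Let $A:=4\pi/\varepsilon$ and

$$x_k=(u_k,v_k,z_k):=\bigl(k^{-1/2}e^{\mathrm iA\sqrt k},\ 1/k,\ \sin\log k\bigr).$$

This sequence is bounded and does not converge. It satisfies $\phi(x_k)-\phi(x_{k+1})\ge1/(2k(k+1))$. Since $|u_{k+1}-u_k|\sim A/(2k)$ and the other coordinates change by $O(1/k)$, the product $k\|s_k\|$ lies between two positive constants.

In both cases the $v$-component of $m_k$ is a convex combination of $v_1,\dots,v_k$, so $\|m_k\|\ge1/k$. All the assertions therefore follow if $\|m_k\|=O(1/k)$.

(a) Put $\alpha:=1/\varepsilon\ge2$ and $\tilde m_k:=\bigl(\frac{2\alpha}{\mathrm iAk}e^{\mathrm iA\sqrt k},0,0\bigr)$. Taylor's formula gives

$$\tilde m_k=(1-\gamma_k)\tilde m_{k-1}+\gamma_kg_k+O(k^{-2}).$$

Hence $e_k:=\|m_k-\tilde m_k\|$ satisfies $e_k\le(1-\alpha/k)e_{k-1}+Ck^{-2}$ for $k>\alpha$. For $K\ge C$, the bound $e_{k-1}\le K/(k-1)$ implies

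$$e_k\le\frac Kk-\frac{K(\alpha-1)}{k(k-1)}+\frac C{k^2}\le\frac Kk.$$

Taking $K$ large enough to start the induction gives $\|m_k\|=O(1/k)$.

(b) Let $M:=\lceil\varepsilon\sqrt k\,\rceil$, so that $A/(2\sqrt k)=2\pi/M+O(1/k)$. Uniformly for $0\le l<M$,

$$u_{k-l}=u_k\bigl(e^{-2\pi\mathrm il/M}+O(k^{-1/2})\bigr).$$

The $M$-th roots of unity sum to zero once $M\ge2$, so the $u$-component of $m_k$ is $O(1/k)$. The $v$-component is $O(1/k)$ as well. □

#### 3.2.2 Unrestricted memory

For recursive averages, the condition on the span can be exchanged for a cap on the step that involves no clock.

**Proposition 3.5** *Let $\phi$ be tame and $C^1$, and let $\{x_k\}$ satisfy the averaged descent conditions for a recursive average with arbitrary $\gamma_k\in(0,1]$. Suppose there are $C,a>0$ such that $\|s_k\|\le C\gamma_k\|m_k\|^a$ whenever $m_k\ne g_k$. Then either $\|x_k\|\to\infty$ or $\{x_k\}$ has finite length.*

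*Proof.* Follow the proof of Theorem 3.2 for an arbitrary ball. The estimates (10) and (11) did not use the span. A slow index has $m_k\ne g_k$ and $\|m_k\|\le\sqrt{t_j}$. By (11), the slow steps in $I_j$ have total length at most $CC_0t_j^{a/2}$, which is summable in $j$. Step 4 completes the proof. □

#### 3.2.3 Nonsmooth costs

Theorem 3.2(i) and Proposition 3.5 remain true when $\phi$ is tame and locally Lipschitz and $g_k$ is any Clarke subgradient at $x_k$. In Lemma 2.2, impose (2) for every subgradient at $x$. This constraint is still closed, convex and definable [BDLS07], and the subgradients are bounded on $B$.

By [DDKL20, Theorem 5.8], along a $C^1$ curve $y$ one has, for almost every $t$, $(\phi\circ y)'(t)=\langle g,y'(t)\rangle$ for all subgradients $g$ at $y(t)$. For a definable curve the exceptional set is definable, hence finite. The rest of the argument is unchanged.

## 4 Application to classical optimization schemes

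In this section $\phi$ is analytic, the iterates are bounded, all $h_k$ are finite, and $\tau_k=1+h_0+\dots+h_{k-1}$. If this clock stays bounded, (6) and the Cauchy–Schwarz inequality already give finite length. The span therefore needs checking only when $\tau_k\to\infty$.

### 4.1 Convergence of Line-Search Methods

Fix $\bar h>0$ and $\theta,c_1\in(0,1)$. At iteration $k$, form $m_k$ by one of the following rules, the same throughout:

$$\text{(R) with }\gamma_k=\tau_k^{-b},\ 0\le b<1;\qquad\text{(W) with }k-p_k\le\tau_k^{\,b},\ 0\le b<\tfrac12. \tag{13}$$

If $m_k=0$, do not move. Otherwise choose any direction $d_k$, scaled so that $\|d_k\|=\|m_k\|$, with $\langle m_k,d_k\rangle\le-\theta\|m_k\|^2$. For suitable $\theta$, this admits any positive definite preconditioners with bounded condition numbers, as well as the coordinatewise sign of $-m_k$.

Let $h_k$ be the largest $h\in\{\bar h,\bar h/2,\dots,\bar h/2^k\}$ such that

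$$\phi(x_k)-\phi(x_k+hd_k)\ge-c_1h\langle m_k,d_k\rangle, \tag{14}$$

or $h_k=0$ if there is none. Set $x_{k+1}=x_k+h_kd_k$.

**Theorem 4.1** *If $\phi$ is analytic and the iterates of this method are bounded, then they have finite length and converge to a critical point of $\phi$.*

*Proof.* Condition (14) gives (6) with $\sigma=c_1\theta$, and also (7). If $\tau_k\to\infty$, then (13) gives $\ell_k=O(\tau_k^b)$, so Theorem 3.2 applies. Let $x^*$ be the limit.

Since $\tau_k\le1+k\bar h$, we have $\sum\gamma_k=\infty$ in case (R) and $p_k\to\infty$ in case (W). In both cases $m_k\to\nabla\phi(x^*)$. Suppose this vector is nonzero. With $\Lambda$ a Lipschitz constant of $\nabla\phi$ on a ball containing all iterates and trial points, (14) holds whenever

$$\|g_k-m_k\|/\|m_k\|+\Lambda h/2\le(1-c_1)\theta.$$

The first term tends to zero, so $h_k$ and $\|s_k\|$ are eventually bounded away from zero. This contradicts convergence. □

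### 4.2 Convergence of Conjugate Gradient Methods

Consider $x_{k+1}=x_k+\alpha_kd_k$ with $\alpha_k>0$, where

$$d_k=-g_k+\beta_kd_{k-1},\qquad\beta_0=0,\qquad0\le\beta_k\le\|g_k\|^2/\|g_{k-1}\|^2.$$

The upper value of $\beta_k$ is the Fletcher–Reeves choice, and the method stops if $g_k=0$. The step satisfies the strong Wolfe conditions with $0<c_1<c_2<1/2$:

$$\phi(x_k)-\phi(x_{k+1})\ge-c_1\alpha_k\langle g_k,d_k\rangle,\qquad|\langle g_{k+1},d_k\rangle|\le c_2|\langle g_k,d_k\rangle|. \tag{15}$$

Put $\nu_0:=1$ and $\nu_k:=1+\beta_k\nu_{k-1}$. Then $m_k:=-d_k/\nu_k$ is the recursive average with $\gamma_k=1/\nu_k$, and $h_k=\alpha_k\nu_k$.

Fix a positive function $\omega$ with $\omega(\tau)=o(\tau)$. Our *restart rule* is this: if $\beta_k>0$ and the line search returns $\alpha_k\nu_k^2>\omega(\tau_k)$, discard the step and repeat the iteration with $\beta_k=0$. The rule prescribes neither a maximal cycle length nor a minimal cosine between $d_k$ and $-g_k$.

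**Theorem 4.2** *(i) With or without the restart rule, the iterates satisfy the averaged descent conditions.*

*(ii) If the restart rule is used, $\phi$ is analytic and the iterates are bounded, then the method stops at a critical point or converges to one with finite length.*

*Proof.* (i) The first estimate is Al-Baali's [AlB85]; see also [GN92]. Let $a_k:=-\langle g_k,d_k\rangle/\|g_k\|^2$, so that $a_0=1$. By (15),

$$|a_k-1|=\beta_k|\langle g_k,d_{k-1}\rangle|/\|g_k\|^2\le c_2|a_{k-1}|.$$

By induction, $|a_k-1|\le2c_2<1$. Hence $\|d_k\|^2\le3\|g_k\|^2+\beta_k^2\|d_{k-1}\|^2$. A second induction, using $\beta_k\|g_{k-1}\|^2\le\|g_k\|^2$, gives $\|d_k\|^2\le3\nu_k\|g_k\|^2$. Therefore

$$\|m_k\|\|s_k\|=\frac{\alpha_k\|d_k\|^2}{\nu_k}\le3\alpha_k\|g_k\|^2\le\frac{3}{c_1(1-2c_2)}\bigl(\phi(x_k)-\phi(x_{k+1})\bigr).$$

This is (6), and (7) holds because every step decreases the cost.

(ii) The restart rule ensures $\ell_k\le\omega(\tau_k)$, so Theorem 3.2 gives finite length. Suppose that the gradient at the limit is nonzero. From $\nu_k/\|g_k\|^2\le\sum_{i\le k}\|g_i\|^{-2}$ we get $\nu_k=O(k)$, and so $\|d_k\|=O(\sqrt k)$. With $\Lambda$ a Lipschitz constant of $\nabla\phi$ on a ball containing the iterates, (15) gives

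$$\Lambda\|s_k\|\|d_k\|\ge\langle g_{k+1}-g_k,d_k\rangle\ge(1-c_2)(1-2c_2)\|g_k\|^2.$$

Thus $\|s_k\|\ge c/\sqrt k$ for some $c>0$ and all large $k$, which contradicts finite length. □

## 5 Conclusion

For an analytic cost, single limit-point convergence does not require the decrease at each step to be measured against the current gradient. An average of past gradients suffices if its span is $o(\tau_k)$ for recursive weights, or $o(\sqrt{\tau_k})$ for general weights of bounded absolute sum. A quadratic example shows that both rates are optimal.

Our proof uses tameness to control many points at once, and we make no claim for costs that satisfy only a Łojasiewicz inequality. We also leave open which weight profiles permit spans between the two rates.

## References

[ABS13] H. Attouch, J. Bolte, and B. F. Svaiter, *Convergence of descent methods for semi-algebraic and tame problems*, Math. Program. **137** (2013), 91–129.

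[AlB85] M. Al-Baali, *Descent property and global convergence of the Fletcher–Reeves method with inexact line search*, IMA J. Numer. Anal. **5** (1985), 121–124.

[AMA05] P.-A. Absil, R. Mahony, and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim. **16** (2005), 531–547.

[BDLS07] J. Bolte, A. Daniilidis, A. S. Lewis, and M. Shiota, *Clarke subgradients of stratifiable functions*, SIAM J. Optim. **18** (2007), 556–572.

[CEG09] A. Cabot, H. Engler, and S. Gadat, *On the long time behavior of second order differential equations with asymptotically small dissipation*, Trans. Amer. Math. Soc. **361** (2009), 5983–6017.

[DDKL20] D. Davis, D. Drusvyatskiy, S. Kakade, and J. D. Lee, *Stochastic subgradient method converges on tame functions*, Found. Comput. Math. **20** (2020), 119–154.

[DM96] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J. **84** (1996), 497–540.

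[FS18] C. Fefferman and P. Shvartsman, *Sharp finiteness principles for Lipschitz selections*, Geom. Funct. Anal. **28** (2018), 1641–1705.

[GN92] J. C. Gilbert and J. Nocedal, *Global convergence properties of conjugate gradient methods for optimization*, SIAM J. Optim. **2** (1992), 21–42.

[GPS18] S. Gadat, F. Panloup, and S. Saadane, *Stochastic heavy ball*, Electron. J. Stat. **12** (2018), 461–529.

[HJ13] A. Haraux and M. A. Jendoubi, *Asymptotics for a second order differential equation with a linear, slowly time-decaying damping term*, Evol. Equ. Control Theory **2** (2013), 461–470.

[JLL23] C. Josz, L. Lai, and X. Li, *Convergence of the momentum method for semialgebraic functions with locally Lipschitz gradients*, SIAM J. Optim. **33** (2023), 3012–3037.

[Kur98] K. Kurdyka, *On gradients of functions definable in o-minimal structures*, Ann. Inst. Fourier **48** (1998), 769–783.

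[LMS26] P. Liu, B. Mordukhovich, and H. Shen, *Convergence analysis for a class of nonmonotone descent methods in nonconvex optimization*, arXiv:2612.26320, 2026.

[Loj84] S. Łojasiewicz, *Sur les trajectoires du gradient d'une fonction analytique*, Seminari di Geometria 1982–1983, Università di Bologna, 1984, pp. 115–117.

[LP26] A. S. Lewis and F. M. Pirani, *Strong growth and Goldstein subgradients in piecewise smooth optimization*, arXiv:2608.20642, 2026.

[Och19] P. Ochs, *Unifying abstract inexact convergence theorems and block coordinate variable metric iPiano*, SIAM J. Optim. **29** (2019), 541–570.
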